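# A short proof of bootstrap consistency for graph functionals of Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brune, Flossdorf and Jentsch calibrate goodness-of-fit tests for the Erdős–Rényi model by a parametric bootstrap. Their consistency theorem covers graph functionals whose variance is dominated by finitely many connected subgraphs, and its proof rests on Janson's limit theory. We give a short, self-contained proof for dense and sparse networks, under the null and under heterogeneous alternatives. A counting identity yields the required central limit theorem, and Hölder's inequality carries the expansion of the functional from the true connection probability to the estimated one. The argument also shows how the domination hypothesis must be read. Domination along the single sequence of mean connectivities suffices for consistency of the bootstrap distribution, but not of the bootstrap variance. For the latter we obtain a necessary and sufficient condition.

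**Keywords:** bootstrap consistency; centered subgraph counts; method of moments; random graphs.

## 1 Introduction

An analysis of network data often begins by asking whether a single connection probability explains the observed graph. Many tests of this hypothesis use a graph functional, that is, a statistic that ignores the vertex labels. Its null variance can be laborious to compute, so it is attractive to simulate from the fitted Erdős–Rényi model instead.

Tests of this kind have been built from small subgraph counts (Gao and Lafferty, 2017; Grübel, 2026) and from the degree variance (Ouadah et al., 2020). Resampling methods for subgraph counts are studied by Bhattacharyya and Bickel (2015) and Green and Shalizi (2022). The closest work to ours is Brune et al. (2023), henceforth BFJ, whose Theorem 5 establishes the parametric bootstrap for a general class of functionals. All references to BFJ concern the arXiv version. Their proof checks, at the estimated parameter, the conditions of a limit theorem of Janson (1994); see Janson et al. (2000, Theorems 6.43 and 6.49). Janson proved that theorem by continuous-time martingale methods. Related normal limits were obtained through generalized U-statistics and moments (Janson and Nowicki, 1991; Janson, 1997, Chapter 11) and, for dense graphs, by Stein's method (Kaur and Röllin, 2021).

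We prove the theorem of BFJ without any of these results. There are two steps. First, one exact identity disposes of all non-Gaussian terms in the moments of connected centered subgraph counts, for all admissible densities at once. Second, we keep the coefficients of the functional frozen at the true parameter, so no condition on random coefficients has to be checked. This step also gives the convergence of the bootstrap variance, for which BFJ provide no separate argument. Beyond the method of moments, we use only the inequalities of Hölder and Chebyshev and the lemmas of Slutsky and Pólya.

Several ingredients are borrowed. The central limit theorem in the first step is Janson's, and sorting moments by overlap pattern follows Ruciński (1988). The change of measure is a quantitative form of Le Cam's contiguity (van der Vaart, 1998, Chapter 6). Reducing a parametric bootstrap to deterministic local sequences is standard (Beran, 1997).

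Section 2 introduces the models and states the central limit theorem. Section 3 contains the bootstrap theorem and compares its hypotheses with those of BFJ. Section 4 concludes, and the proofs are given in Appendix A.

## 2 Random Graphs and Graph Functionals

### 2.1 Settings

For a simple graph $H$, let $n(H)$ and $m(H)$ be its numbers of vertices and edges, and let $\operatorname{aut}(H)$ be its automorphism group. Put $r(H)=\max_J m(J)/n(J)$, where $J$ runs over the subgraphs of $H$ with at least one vertex. We write $(n)_k=n(n-1)\cdots(n-k+1)$ and $N=\binom n2$.

The observed graph $G$ has vertex set $\{1,\dots,n\}$ and independent edge indicators $A_e\sim\operatorname{Bin}(1,p_e)$, where the $p_e$ may depend on $n$. This is the heterogeneous Erdős–Rényi model. Its mean connectivity is
$$p=p_{\text{mean}}=N^{-1}\sum_e p_e .$$
The null hypothesis states that all $p_e$ coincide. We use $\mathbb P_q$, $\mathbb E_q$ and $\|\cdot\|_{s,q}$ for probability, expectation and the $L^s$ norm in the homogeneous model $\mathcal G(n,q)$, and we set $\theta_q=q(1-q)$. Limits are taken as $n\to\infty$, and $p$ and $q$ may vary with $n$.

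### 2.2 Orthogonal Representation

For a graph $H$ without isolated vertices, the *centered subgraph count* is
$$S_n(H,q)=\sum_{\varphi}\ \prod_{e\in E(H)}(A_{\varphi(e)}-q),\qquad S_n(\emptyset,q)=1,$$
where $\varphi$ runs over the injections $V(H)\to\{1,\dots,n\}$.

Let $0<q<1$. By independence, the products $\prod_{e\in E}(A_e-q)$, indexed by sets $E$ of vertex pairs, form an orthogonal basis under $\mathbb P_q$, with squared norms $\theta_q^{|E|}$. Hence the variables
$$Z_n(H,q)=\frac{S_n(H,q)}{s_n(H,q)},\qquad s_n^2(H,q)=|\operatorname{aut}(H)|\,(n)_{n(H)}\,\theta_q^{m(H)},$$
are orthonormal as $H$ runs over the isomorphism types with $n(H)\le n$.

A *graph functional* $X_n$ is a real function of the isomorphism type of a graph on $n$ vertices. Its coefficients in the above basis are invariant under relabeling, so
$$X_n=\sum_H a_n(H,q)S_n(H,q)=\sum_H u_n(H,q)Z_n(H,q),\qquad u_n(H,q)=\mathbb E_q[X_nZ_n(H,q)].\tag{1}$$
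The first expansion is the Taylor expansion of a multilinear polynomial, and therefore also makes sense for $q\in\{0,1\}$. We assume that $X_n$ is not constant and write $\sigma_n^2(q)$ for its variance under $\mathbb P_q$.

As in BFJ, $\mathcal H_0$ denotes a fixed finite family of non-isomorphic connected graphs, each with at least one edge. The share of the variance that it explains is
$$D_n(q)=\sigma_n^{-2}(q)\sum_{H\in\mathcal H_0}u_n^2(H,q)\in[0,1].$$
We call $X_n$ *dominated by $\mathcal H_0$ along* $q=q(n)$ if $D_n(q)\to1$.

### 2.3 Asymptotics

The only limit theorem for graphs that we need is the following form of Janson's result. It is proved in Appendix A.

**Proposition 1.** *Suppose that $n\theta_q^{r(H)}\to\infty$ for all $H\in\mathcal H_0$, and let $w_n(H)$ be real numbers with $\sum_{H\in\mathcal H_0}w_n^2(H)\to1$. Then, under $\mathbb P_q$, the sum $\sum_{H\in\mathcal H_0}w_n(H)Z_n(H,q)$ converges to $\mathcal N(0,1)$ in distribution and with all moments.*

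## 3 Bootstrap Theory for Graph Functionals

### 3.1 Bootstrap Scheme

Compute $\widehat p=N^{-1}\sum_eA_e$. Given $G$, draw $G^*$ from $\mathcal G(n,\widehat p)$ and put $X_n^*=X_n(G^*)$. Let $S_n^*(H)$ be the count $S_n(H,\widehat p)$ evaluated at $G^*$. The symbols $\mathbb P^*$, $\mathbb E^*$ and $\operatorname{Var}^*$ refer to the conditional law given $G$, so that $\operatorname{Var}^*(X_n^*)=\sigma_n^2(\widehat p)$.

A bootstrap statistic converges to $\mathcal N(0,1)$ *in probability* if the supremum distance between its conditional distribution function and the standard normal distribution function $\Phi$ tends to zero in probability. Under the assumption below, the event $\widehat p\in\{0,1\}$ has vanishing probability, and ratios may be defined arbitrarily on it.

### 3.2 Bootstrap Consistency

**Assumption A.** *We have $n\theta_p^{r(H)}\to\infty$ for all $H\in\mathcal H_0$, and $X_n$ is dominated by $\mathcal H_0$ along $p=p_{\text{mean}}$.*

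Call a deterministic sequence $q=q(n)$ *local* if $|q-p|=O(\sqrt{\theta_p/N})$. Since $r(H)\ge1/2$, Assumption A gives $N\theta_p\to\infty$. Every local sequence therefore satisfies
$$|q-p|=o(\theta_p),\qquad \theta_q/\theta_p\to1.\tag{2}$$
The next result says that the coefficients computed at $p$ remain valid at $q$.

**Proposition 2.** *Let Assumption A hold and put $w_n(H)=u_n(H,p)/\sigma_n(p)$. For every local sequence $q$,*
$$\Bigl\|\frac{X_n-\mathbb E_qX_n}{\sigma_n(p)}-\sum_{H\in\mathcal H_0}w_n(H)Z_n(H,q)\Bigr\|_{4/3,\,q}\longrightarrow0.\tag{3}$$

Together, the two propositions give the bootstrap theorem. Its part (c) is Theorem 5 of BFJ.

**Theorem 3.** *Let $G$ be a heterogeneous Erdős–Rényi graph and let Assumption A hold. Then $X_n^*=\sum_Ha_n(H,\widehat p)S_n^*(H)$, and the following statements hold.*

*(a) We have $(X_n^*-\mathbb E^*X_n^*)/\sigma_n(p)\xrightarrow{d}\mathcal N(0,1)$ in probability. For any constants $c_n>0$,*
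$$\sup_x\bigl|\mathbb P_p\bigl(c_n(X_n-\mathbb E_pX_n)\le x\bigr)-\mathbb P^*\bigl(c_n(X_n^*-\mathbb E^*X_n^*)\le x\bigr)\bigr|\xrightarrow{P}0 .$$

*(b) We have $D_n(\widehat p)\operatorname{Var}^*(X_n^*)/\sigma_n^2(p)\xrightarrow{P}1$.*

*(c) Suppose that $X_n$ is dominated by $\mathcal H_0$ under the null hypothesis. This is needed only along local sequences. Then*
$$\frac{X_n^*-\mathbb E^*X_n^*}{\sqrt{\operatorname{Var}^*(X_n^*)}}\xrightarrow{d}\mathcal N(0,1)\quad\text{in probability},$$
*and $c_n^2\operatorname{Var}^*(X_n^*)\xrightarrow{P}V^2$ whenever $c_n^2\sigma_n^2(p)\to V^2>0$.*

### 3.3 Discussion of the Assumptions

**Sparsity and coefficients.** BFJ assume that $p\to p_0\in[0,1]$ and that, for all $H\in\mathcal H_0$,
$$np^{r(H)}\to\infty,\qquad b(H)=\sup_n\frac{n^{n(H)/2}p^{m(H)/2}|a_n(H,p)|}{\sigma_n(p)}<\infty .$$
Their summability condition on the $b(H)$ is automatic for a finite family. The absolute value is not displayed in BFJ but must be understood. Otherwise $X_n=-m(G)$ with $p=1-1/N$, which has Poisson fluctuations, would be admitted.

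These conditions give $D_n(p)\le\sum_{H\in\mathcal H_0}b^2(H)|\operatorname{aut}(H)|(1-p)^{m(H)}$. Domination thus forces $p_0<1$, and $n\theta_p^{r(H)}\to\infty$ follows. So the hypotheses of BFJ imply Assumption A.

**Domination.** BFJ require domination under the null hypothesis, which is composite, and their proof uses it at $\widehat p$. Part (c) reads the requirement accordingly. One could instead read it as referring to the single sequence $p_{\text{mean}}$. Then (a) and (b) still hold, and they determine exactly when the rest does. Indeed, with $\rho_n=\sigma_n(\widehat p)/\sigma_n(p)$, part (a) shows that the studentized bootstrap distribution function equals $\Phi(\rho_nx)+o_P(1)$, uniformly in $x$. Each conclusion of (c) is therefore equivalent to $\rho_n\xrightarrow{P}1$, and by (b) to
$$D_n(\widehat p)\xrightarrow{P}1 .$$
This can fail under the narrower reading, so the theorem is false if read in that way.

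**Example.** Let $G\sim\mathcal G(n,1/2)$, let $\mathcal H_0$ consist of the single edge, and put
$$X_n=m(G)+2^{N/2}\,\mathbf 1\{G\text{ is complete}\}.$$
Under $\mathbb P_{1/2}$, the first summand has variance $N/4$ and the second has $L^2$ norm one. Hence $\sigma_n^2(1/2)\sim N/4$ and $D_n(1/2)\to1$. The coefficient $b$ is finite because $|u_n|\le\sigma_n$.

Under any $\mathbb P_q$ the two summands have nonnegative covariance. For $\frac12(1+N^{-1/2})\le q\le\frac34$ this yields
$$\sigma_n^2(q)\ge(2q)^N(1-q^N)\ge\tfrac14\,2^{\sqrt N}.$$
The estimator $\widehat p$ falls in this range with probability tending to $1-\Phi(1)>0$. On that event $\rho_n\to\infty$, so both conclusions of (c) fail. For a classical instance of a consistent bootstrap distribution with an inconsistent variance, see Ghosh et al. (1984).

The two readings agree for the degree variance and for raw and centered counts of fixed subgraphs, by the following corollary.

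**Corollary 4.** *Suppose that Assumption A holds and that, for all $n$, the expansion (1) at $p$ involves only graphs from one fixed finite family. Then $X_n$ is dominated along every local sequence, so Theorem 3(c) applies.*

## 4 Conclusion

Bootstrap consistency for dominated graph functionals follows from one moment computation and one change of measure. Heterogeneity enters only through the mean and variance of $\widehat p$. The unstudentized, centered bootstrap distribution is consistent under Assumption A alone. The bootstrap variance is consistent precisely when domination persists at the estimated parameter.

## Appendix A: Proofs

### Proof of Proposition 1

Write $\theta=\theta_q$ and fix $H_1,\dots,H_k\in\mathcal H_0$, with repetitions allowed. We claim that
$$\mathbb E_q\prod_{i=1}^kZ_n(H_i,q)\longrightarrow\#\bigl\{\text{partitions of }\{1,\dots,k\}\text{ into pairs }\{i,j\}\text{ with }H_i=H_j\bigr\}.\tag{4}$$
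Multiplying by $\prod_iw_n(H_i)$ and summing over $H_1,\dots,H_k$ then shows that the $k$th moment of the weighted sum tends to the number of pairings of $\{1,\dots,k\}$. This is the $k$th moment of $\mathcal N(0,1)$, so the method of moments gives the proposition.

To prove (4), expand $\mathbb E_q\prod_iS_n(H_i,q)$ as a sum over tuples of injections $(\varphi_1,\dots,\varphi_k)$. Put $F_i=\varphi_i(H_i)$ and $F=\bigcup_iF_i$. A term vanishes unless each edge of $F$, and hence each vertex of $F$, lies in at least two of the $F_i$. We keep only such tuples. Each of their terms has absolute value at most $\theta^{m(F)}$, because $|\mathbb E_q(A_e-q)^d|\le\theta$ for $d\ge2$.

Under permutations of $\{1,\dots,n\}$, the tuples fall into a bounded number of orbits, each of size at most $n^{n(F)}$. Let $f(J)=n^{n(J)}\theta^{m(J)}$. Since $s_n^2(H_i,q)$ is of the same order as $f(F_i)$, an orbit contributes $O\bigl(f(F)\prod_if(F_i)^{-1/2}\bigr)$ to the left side of (4).

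Now consider the part of $F_i$ that occurs both earlier and later in the tuple:
$$J_i=F_i\cap(F_1\cup\dots\cup F_{i-1})\cap(F_{i+1}\cup\dots\cup F_k).$$
A vertex or edge that lies in $d\ge2$ of the $F_i$ lies in exactly $d-2$ of the $J_i$. Comparing the exponents of $n$ and $\theta$ gives the identity
$$f(F)\prod_{i=1}^kf(F_i)^{-1/2}=\prod_{i=1}^kf(J_i)^{-1/2}.$$
As $J_i$ is a subgraph of $F_i$, we have $f(J_i)\ge(n\theta^{r(H_i)})^{n(J_i)}$. Thus the contribution tends to zero unless no $J_i$ has a vertex, that is, unless each vertex of $F$ lies in exactly two of the $F_i$.

In that case, let $v$ be a common vertex of $F_i$ and $F_j$, with $i\ne j$. Every edge of $F_i$ at $v$ lies in a second copy. That copy contains $v$, so it is $F_j$. The other endpoint of the edge is then again common to $F_i$ and $F_j$. Connectedness gives $F_i\subseteq F_j$, and symmetry gives $F_i=F_j$. So the copies coincide in pairs, and different pairs are vertex-disjoint.

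A given pairing as in (4) arises in this way from $(n)_{n(F)}\prod_{\{i,j\}}|\operatorname{aut}(H_i)|$ tuples, and each of their terms equals $\theta^{m(F)}$. Their total is asymptotic to $\prod_{i=1}^ks_n(H_i,q)$. Each such pairing therefore contributes $1+o(1)$, which proves (4). $\square$

### Proof of Proposition 2

By (1) and orthonormality,
$$\frac{X_n-\mathbb E_pX_n}{\sigma_n(p)}=\sum_{H\in\mathcal H_0}w_n(H)Z_n(H,p)+R_n,\qquad\mathbb E_pR_n^2=1-D_n(p)\to0.\tag{5}$$

*The remainder.* The likelihood ratio of $\mathbb P_q$ with respect to $\mathbb P_p$ is $L=\prod_e(1+\eta_e)$, where $\eta_e=(q-p)(A_e-p)/\theta_p$. Under $\mathbb P_p$ the $\eta_e$ are independent and centered, with $\mathbb E_p\eta_e^2=(q-p)^2/\theta_p=O(1/N)$. By (2), $|\eta_e|\le1$ for large $n$. Hence $\mathbb E_pL^3\le(1+4\mathbb E_p\eta_e^2)^N=O(1)$, and Hölder's inequality gives
$$\mathbb E_q|R_n|^{4/3}=\mathbb E_p\bigl[|R_n|^{4/3}L\bigr]\le(\mathbb E_pR_n^2)^{2/3}(\mathbb E_pL^3)^{1/3}\to0.\tag{6}$$

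*The main terms.* Substituting $A_e-p=(A_e-q)+(q-p)$ and multiplying out, we obtain
$$S_n(H,p)=\sum_J(q-p)^k\,(n-n(J))_\ell\,S_n(J,q),\qquad k=m(H)-m(J),\quad \ell=n(H)-n(J).$$
Here $J$ runs over the subsets of $E(H)$, each viewed as a graph without isolated vertices. Divide by $s_n(H,p)$. By locality and (2), the term indexed by $J$ becomes $Z_n(J,q)$ times a coefficient of size
$$O\bigl((\theta_p^{1/2}/n)^k\cdot n^\ell\cdot n^{-\ell/2}\theta_p^{-k/2}\bigr)=O(n^{\ell/2-k}).\tag{7}$$

The term with $J=\emptyset$ is the constant $\mathbb E_qZ_n(H,p)$. For $J=H$ the coefficient is $(\theta_q/\theta_p)^{m(H)/2}\to1$. For every other $J$ we have $k\ge1$. We also have $\ell\le k$, because $H$ is connected: the $\ell$ missing vertices can be attached to $J$ one at a time, each by a new edge. So (7) is $O(n^{-1/2})$ for these $J$, and
$$\|Z_n(H,p)-\mathbb E_qZ_n(H,p)-Z_n(H,q)\|_{2,q}\to0.\tag{8}$$

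Finally, subtract the $\mathbb P_q$-expectation from both sides of the expansion in (5). Since $|w_n(H)|\le1$, the claim follows from (6) and (8). $\square$

### Proof of Theorem 3

The representation of $X_n^*$ is (1) at $q=\widehat p$.

Let $q$ be local. By (2), and since $\sum_{H\in\mathcal H_0}w_n^2(H)=D_n(p)\to1$, Proposition 1 applies to the sum in (3). The lemmas of Slutsky and Pólya give
$$K_n(q):=\sup_x\Bigl|\mathbb P_q\Bigl(\frac{X_n-\mathbb E_qX_n}{\sigma_n(p)}\le x\Bigr)-\Phi(x)\Bigr|\to0.\tag{9}$$

Proposition 1 also shows that $\|Z_n(H,q)\|_{4,q}=O(1)$ for $H\in\mathcal H_0$. Multiply the difference in (3) by $Z_n(H,q)$ and take the $\mathbb P_q$-expectation. Orthonormality and Hölder's inequality yield $u_n(H,q)/\sigma_n(p)=w_n(H)+o(1)$. Squaring and summing over $\mathcal H_0$ gives
$$D_n(q)\,\sigma_n^2(q)/\sigma_n^2(p)\to1.\tag{10}$$

It remains to replace $q$ by $\widehat p$. Suppose that deterministic functions $g_n$ satisfy $g_n(q)\to0$ along every local sequence. For each fixed $C$, they then tend to zero uniformly on $\{q:|q-p|\le C\sqrt{\theta_p/N}\}$, since otherwise we could select a local sequence violating the hypothesis. Moreover, $\mathbb E\widehat p=p$, and concavity of $x(1-x)$ gives
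$$\operatorname{Var}(\widehat p)=N^{-2}\sum_ep_e(1-p_e)\le\theta_p/N .$$
By Chebyshev's inequality, $\widehat p$ lies in the above set with probability at least $1-C^{-2}$. As $C$ is arbitrary, $g_n(\widehat p)\xrightarrow{P}0$.

Applied to (9), this proves (a), because the supremum in (a) is at most $K_n(p)+K_n(\widehat p)$. Applied to (10), it proves (b). Under the hypothesis of (c), it also applies to $g_n=1-D_n$. Then (b) gives $\operatorname{Var}^*(X_n^*)/\sigma_n^2(p)\xrightarrow{P}1$. This is the variance assertion, and together with (a) it yields the studentized limit. $\square$

### Proof of Corollary 4

Let $q$ be local. The estimate (7) holds for every fixed $H$ without isolated vertices, connected or not. Each vertex of $H$ outside $J$ meets an edge outside $J$, so $\ell\le2k$. Hence $\|Z_n(H,p)\|_{2,q}=O(1)$.

The remainder $R_n$ in (5) is a linear combination of boundedly many such variables, with coefficients tending to zero. Thus $\|R_n\|_{2,q}\to0$, and by (8) the convergence in (3) holds in $L^2$. This gives $\sigma_n^2(q)/\sigma_n^2(p)\to1$, and (10) implies $D_n(q)\to1$. $\square$
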